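# A Prediction-Correction Method for Convex Nonlinear Semidefinite Programming with Improved Dependence on the Number of Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction-correction method is given for minimizing a convex function of a positive semidefinite matrix subject to $m$ convex inequalities. It projects only onto the semidefinite cone. If a solution with Lagrange multipliers exists, the iterates converge to the solution nearest to the starting point. If the objective and the constraints also have Lipschitz gradients, the objective error and the constraint violation after $k$ projections are $O(m\log k/k^2)$ for large $k$. Up to logarithms and problem constants, accuracy $\varepsilon$ then costs $m+\sqrt{m/\varepsilon}$ projections. The best earlier bounds known to us that are independent of the matrix order are $1/\varepsilon$ and $m/\sqrt{\varepsilon}$. Each correction solves an auxiliary convex program whose size does not depend on the matrix order.

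**Key Words.** Convex semidefinite programming, Prediction-correction method, Inscribed ellipsoids, Complexity

## 1 Introduction

Semidefinite models with nonlinear convex data arise in statistics, control and data recovery. Large instances are usually solved by first-order methods, whose running time is often governed by the number of eigenvalue decompositions. This paper aims to reduce that number.

Denote by $\mathbb S^n$ the space of real symmetric matrices with the Frobenius inner product. We write $X\succeq0$ if $X$ is positive semidefinite, and $\Pi$ for the metric projection onto the cone of such matrices. The convex nonlinear semidefinite program (CNLSDP) is

$$\min\ c_0(X)\quad\text{s.t. } X\succeq0,\quad c_i(X)\le0,\ i=1,\dots,m,\tag{1}$$

where $m\ge1$ and the functions $c_i:\mathbb S^n\to\mathbb R$ are convex. Let $C_i(X)$ be a subgradient of $c_i$ at $X$, let $c^*$ be the optimal value, and put
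$$v(X)=\max\{0,c_1(X),\dots,c_m(X)\}.$$
An *$\varepsilon$-solution* is a matrix $X\succeq0$ with $|c_0(X)-c^*|\le\varepsilon$ and $v(X)\le\varepsilon$. When we count projections, we count evaluations of $\Pi$.

Zhang, Ang and Sun [21] proposed a prediction-correction alternating direction method for (1) with continuously differentiable data. Their main result, Theorem 3.2, states that its iterates converge to a solution. They assume that a KKT point exists, that $C_0$ is Lipschitz, and that one can project onto each set $\Omega_i=\{X:c_i(X)\le0\}$. No rate is given.

Much has been learned since. The correction phase can be omitted [4, 18], step sizes can be chosen adaptively [10], and a line search can replace Lipschitz continuity [1]. Methods of this family attain the rate $O(1/k)$ [3], including versions that handle nonlinear constraints through their gradients [9] and versions that bound the KKT residual [20]. For linear semidefinite programs, linear convergence is known under strict complementarity [7, 11].

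Without such regularity, the number of constraints matters. Ouyang and Xu [14] proved a lower bound of order $1/k$ for affine constraints accessed through matrix-vector products, but only for $k$ below a constant multiple of $m$. Xu [19] combined cutting planes for the multipliers with an accelerated inner method. He obtained approximate KKT points with about $m/\sqrt\varepsilon$ gradient and proximal steps, which improves on $1/\varepsilon$ when $m\ll\varepsilon^{-1/2}$. Gladin et al. [8] give bounds of the same product form for minimax problems. These are the closest results to ours. Zhang and Lan [22] need only $O(1/\sqrt\varepsilon)$ gradient evaluations, which is fewer than we use. For (1), however, each of their steps solves a quadratic semidefinite program, and their version without such subproblems takes $O(1/\varepsilon)$ inner steps.

We strengthen the main theorem of [21] in two respects.

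1. The whole sequence converges as soon as a solution with Lagrange multipliers exists. Neither smoothness nor projections onto the sets $\Omega_i$ are required. Section 2.1 shows that this covers the setting of [21].
2. If in addition $C_0,\dots,C_m$ are all Lipschitz, the same method finds an $\varepsilon$-solution with about $m+\sqrt{m/\varepsilon}$ projections. It needs no strong convexity, no strict complementarity, and no knowledge of the Lipschitz constants or of the size of a solution or multiplier.

The second statement is the main contribution. Up to logarithms, the bound is of smaller order than $\min\{1/\varepsilon,\ m/\sqrt\varepsilon\}$ throughout the range $1\ll m\ll1/\varepsilon$. For $m=\varepsilon^{-1/2}$, it replaces $\varepsilon^{-1}$ by $\varepsilon^{-3/4}$. The improvement on the rate $1/k$ begins at $k\approx m$, where the lower bound of [14] ends.

Several ingredients are borrowed. The prediction is the accelerated scheme of Auslender and Teboulle [2] with Nesterov's universal line search [13]. Using an inexact proximal step as a cut is an idea of Solodov and Svaiter [16]. The correction modifies the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [17], and Lemma 3.2 adapts their volume argument. In place of volume we use the Gaussian relative entropy that appears in confidence-weighted learning [5]. Rodomanov and Nesterov [15] give another combination of dimension-free and ellipsoidal estimates. Recovery of a primal point from cuts is classical [6, 12], as is Tikhonov regularization. The new element is a correction that moves the matrix and the multipliers together, so that the numbers of cuts needed for the two add instead of multiplying.

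Section 2 states the method and Section 3 analyzes it. Section 4 specializes the result to matrix completion, and Section 5 concludes.

## 2 The Algorithm

### 2.1. Review of the Setting and of the Cutting Plane Approach

We use one standing assumption.

**Assumption 2.1.** *Problem (1) has a solution, and there is $\pi^*\in\mathbb R^m_+$ such that $c_0(X)+\sum_{i=1}^m\pi_i^*c_i(X)\ge c^*$ for all $X\succeq0$.*

With $\Lambda^*=\sum_i\pi_i^*$, it implies

$$c_0(X)+\Lambda^*v(X)\ge c^*\qquad\forall X\succeq0.\tag{2}$$

The assumption in [21] is that there are a feasible $X^*$ and matrices $\lambda_i^*$ with
$$\Big\langle X-X^*,\,C_0(X^*)-\sum_i\lambda_i^*\Big\rangle\ge0\quad\forall X\succeq0,\qquad \langle Y-X^*,\lambda_i^*\rangle\ge0\quad\forall Y\in\Omega_i.$$
Suppose each constraint function is differentiable and negative somewhere. Then $-\lambda_i^*=\pi_i^*C_i(X^*)$ with $\pi_i^*\ge0$ and $\pi_i^*c_i(X^*)=0$, so Assumption 2.1 holds. In every case, for $X\succeq0$,
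$$c_0(X)-c^*\ge\sum_i\langle\lambda_i^*,X-X^*\rangle\ge-\sum_i\|\lambda_i^*\|\operatorname{dist}(X,\Omega_i).$$
Thus Assumption 2.1 holds after each $c_i$, $i\ge1$, is replaced by $\operatorname{dist}(\cdot,\Omega_i)$, whose value and subgradient come from one projection onto $\Omega_i$. Our convergence statement allows nonsmooth functions, so it applies under the hypotheses of [21]. The rate requires Lipschitz gradients of the constraint functions actually used.

The following rough count motivates the method. A cutting plane method in the multipliers needs $T\approx m\log(1/\varepsilon)$ cuts. If each cut minimizes the Lagrangian to accuracy $\varepsilon$, it costs $N\approx1/\sqrt\varepsilon$ accelerated steps. But $N$ accelerated steps act like one proximal step of length $N^2$, and $T$ consecutive proximal steps would give the error $1/(TN^2)$. If that progress could be retained while the multipliers change, $N\approx1/\sqrt{T\varepsilon}$ would suffice, for a total of $\sqrt{T/\varepsilon}$ projections. The correction below retains it.

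### 2.2. The Prediction-Correction Method for CNLSDP

Fix a starting point $X^0\succeq0$. The method runs in *stages*. A stage has parameters $\mu\in(0,1]$ and $\Lambda\ge1$, and a base point $Z\in\mathbb S^n$. Define
$$f_0(X)=c_0(X)+\tfrac\mu2\|X-X^0\|^2,\qquad f_i=f_0+\Lambda c_i\quad(1\le i\le m),$$
$$F=\max_{0\le i\le m}f_i=f_0+\Lambda v.$$
Let $\Delta$ be the unit simplex of $\mathbb R^{m+1}$, and put $f_y=\sum_{i=0}^my_if_i$ for $y\in\Delta$. A subgradient of $f_y$ is
$$f_y'(X)=C_0(X)+\mu(X-X^0)+\Lambda\sum_{i=1}^my_iC_i(X).$$
Let $G$ be the largest of the numbers $1$, $\|C_i(X^0)\|$ for $i\ge0$, and $|c_i(X^0)|$ for $i\ge1$. A stage uses the computable constants

$$\Gamma=\frac{4\Lambda^2G^2}{\mu},\quad B=\frac{10(m+1)\Gamma}{\mu},\quad p=(m+1)\ln B,\quad T=\lceil40p\rceil,\quad A=\frac8{p\mu},\quad\delta=\frac{\mu^2}2.\tag{3}$$

**Procedure 2.2. Prediction at $(X,y)\in\mathbb S^n\times\Delta$**

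*Set $S=0$, $H=1/A$ and $\widetilde X=Q=X$. While $S<A$, repeat the following.*

*Step 1. Let $a>0$ solve $Ha^2=S+a$. Put $\gamma=a/(S+a)$ and*
$$P=(1-\gamma)\widetilde X+\gamma Q,\qquad Q'=\Pi\big[Q-af_y'(P)\big],\qquad X'=(1-\gamma)\widetilde X+\gamma Q'.$$

*Step 2. If*
$$f_y(X')\le f_y(P)+\langle f_y'(P),X'-P\rangle+\tfrac H2\|X'-P\|^2+\gamma\delta,\tag{4}$$
*accept the step and replace $(S,Q,\widetilde X)$ by $(S+a,Q',X')$. Otherwise double $H$.*

*On exit, return $\widetilde X$ and $g=(X-Q)/S$.*

The correction uses homogeneous coordinates $w=(\xi,\eta)\in\mathbb S^n\times\mathbb R^{m+1}$. Let $s(w)=\sum_{i=0}^m\eta_i$. If $\eta\ge0$ and $s(w)>0$, then $w$ represents the pair
$$X(w)=Z+\frac{\mu\,\xi}{s(w)},\qquad y(w)=\frac{\eta}{s(w)}\in\Delta.$$

Let $q$ be the dimension of this space and $\mathbb B$ its closed unit ball. For an ellipsoid $E=w+M\mathbb B$ with $M$ invertible, define
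$$\Phi(E)=\tfrac12\big(\|w\|^2+\|M\|_F^2-q\big)-\ln|\det M|.$$
This number depends only on $E$. It is nonnegative, because $(t^2-1)/2\ge\ln t$ for each singular value $t$ of $M$.

For a polyhedral cone $\mathcal K$ with nonempty interior, let $\varphi(\mathcal K)=\inf\{\Phi(E):E\subset\mathcal K\}$. A *center of $\mathcal K$* is the center of any ellipsoid $E\subset\mathcal K$ with $\Phi(E)\le\varphi(\mathcal K)+0.01$.

**Procedure 2.3. One Stage with Data $(\mu,\Lambda,Z)$**

*Let $\widetilde X_0=X^0$ and $\mathcal K_1=\{w:\eta\ge0\}$, and let $w_1$ be a center of $\mathcal K_1$. For $t=1,\dots,T$, do Steps 1 and 2.*

*The Prediction Phase:*

*Step 1. Apply Procedure 2.2 at $(X_t,y_t)=(X(w_t),y(w_t))$ to obtain $\widetilde X_t$ and $g_t$.*

*The Correction Phase:*

*Step 2. Let $\mathcal K_{t+1}=\{w\in\mathcal K_t:\ell_t(w)\le0\}$, where*
$$\ell_t(w)=\big\langle g_t,\ \mu\xi+s(w)(Z-X_t)\big\rangle+\sum_{i=0}^m\eta_i\big(f_{y_t}(\widetilde X_t)-f_i(\widetilde X_t)\big).$$
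*If $\mathcal K_{t+1}$ has empty interior, leave the loop. Otherwise let $w_{t+1}$ be a center of it.*

*The Output:*

*Step 3. Choose weights $\alpha_t\ge0$ with sum $1$ that minimize $\max_i\sum_t\alpha_tf_i(\widetilde X_t)$. Here $t$ ranges over $0$ and all completed predictions. Return $\widehat X=\sum_t\alpha_t\widetilde X_t$.*

The function $\ell_t$ is linear, and

$$\ell_t(w)/s(w)=\langle g_t,X(w)-X_t\rangle+f_{y_t}(\widetilde X_t)-f_{y(w)}(\widetilde X_t).\tag{5}$$

In particular, $\ell_t(w_t)=0$.

**Algorithm 2.4. The Prediction-Correction Method for CNLSDP**

*Set $\Lambda=1$. For $j=1,2,\dots$, let $\mu_j=4^{-j}$ and do the following.*

*Step 1. Run Procedure 2.3 with data $(\mu_j,\Lambda,X^{j-1})$ to obtain $\widehat X$.*

*Step 2. If $v(\widehat X)\le\mu_j$, set $X^j=\widehat X$. Otherwise double $\Lambda$ and return to Step 1.*

Centers can be computed without working in dimension $q$. Take $M$ symmetric and positive definite. Then $E\subset\mathcal K_t$ means $\langle u,w\rangle+\|Mu\|\le0$ for each of the at most $m+1+T$ outer normals $u$ defining $\mathcal K_t$. These constraints are convex, and $\Phi$ is strictly convex with compact sublevel sets. The unique minimizer is therefore invariant under reflection in the span $\mathcal V$ of the normals. It follows that $w\in\mathcal V$, that $M$ preserves $\mathcal V$, and that $M$ is the identity on $\mathcal V^\perp$.

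A correction thus needs $O(Tn^2)$ operations for inner products and linear combinations, and one convex program with a matrix variable of order $O(T)$, solved to accuracy $0.01$. Step 3 of Procedure 2.3 is a linear program with $O(T)$ variables. Neither step uses $\Pi$.

## 3 Convergence Analysis

In this section $O(\cdot)$ hides only absolute constants. We call the problem *smooth* if $C_0$ is Lipschitz on $\mathbb S^n$ with constant $L_0$, and $C_1,\dots,C_m$ are Lipschitz on $\mathbb S^n$ with a common constant $L_1$.

We first record two elementary bounds. Since $f_i(X^0)\ge F(X^0)-2\Lambda G$, convexity gives
$$f_i(X)\ge F(X^0)-2\Lambda G\big(1+\|X-X^0\|\big)+\tfrac\mu2\|X-X^0\|^2.$$
The right side is at least $F(X^0)-2\Lambda G-2\Lambda^2G^2/\mu$, and it exceeds $F(X^0)$ when $\|X-X^0\|>8\Lambda G/\mu$. Hence, for all $X$ and all $y\in\Delta$,

$$f_y(X)\ge F(X^0)-\Gamma,\qquad\qquad F(X)\le F(X^0)\ \Longrightarrow\ \|X-X^0\|\le2\Gamma.\tag{6}$$

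**Lemma 3.1.** *Procedure 2.2 terminates, $\widetilde X\succeq0$, and*

$$f_y(\widetilde X)+\langle g,U-X\rangle+\tfrac A2\|g\|^2\le f_y(U)+\delta\qquad\forall U\succeq0.\tag{7}$$

*If $f_y'$ is Lipschitz with constant $L$, the procedure uses at most $5(1+\sqrt{2LA})$ projections.*

**Proof.** The first accepted step has $\gamma=1$, so $\widetilde X$ and $Q$ are positive semidefinite from then on.

Consider an accepted step. Put $S'=S+a$ and $l(U)=f_y(P)+\langle f_y'(P),U-P\rangle$, so that $l\le f_y$. We have $X'-P=\gamma(Q'-Q)$ and $S'H\gamma^2=1$. Multiplying (4) by $S'$ gives
$$S'f_y(X')\le S\,l(\widetilde X)+a\,l(Q')+\tfrac12\|Q'-Q\|^2+a\delta.$$
For $U\succeq0$, the variational inequality of the projection gives
$$a\,l(Q')+\tfrac12\|Q'-Q\|^2\le a\,l(U)+\tfrac12\|Q-U\|^2-\tfrac12\|Q'-U\|^2.$$
Add these inequalities, use $l\le f_y$, and sum over the accepted steps. At all times,

$$S\big(f_y(\widetilde X)-f_y(U)-\delta\big)+\tfrac12\|Q-U\|^2\le\tfrac12\|X-U\|^2.\tag{8}$$

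On exit, substitute $Q=X-Sg$, divide by $S$, and use $S\ge A$. This yields (7).

We next prove termination. While $S<A$, inequality (8) with $U=X^0$, together with (6), bounds $Q$. Hence $\widetilde X$ and $P$ are bounded. Moreover,
$$a=\frac{1+\sqrt{1+4HS}}{2H}\le\frac1H+\sqrt{\frac SH}\le2A.$$
All trial points therefore lie in one ball, on which the subgradients of $f_y$ have norm at most some $\kappa>0$. Since $1/H=a\gamma$,
$$f_y(X')-l(X')\le2\kappa\|X'-P\|\le\tfrac H2\|X'-P\|^2+2\kappa^2a\gamma.$$
Thus (4) holds whenever $a\le\delta/(2\kappa^2)$.

Initially $a=A$. An acceptance increases $a$, and a rejection multiplies it by a factor in $[1/2,1/\sqrt2]$. So every run of rejections is finite, and $a\ge\min\{A,\delta/(4\kappa^2)\}$ throughout. Consequently $S$ reaches $A$.

In the Lipschitz case, (4) holds whenever $H\ge L$, so $H\le\bar H=\max\{1/A,2L\}$. There are at most $\log_2(\bar HA)\le2\sqrt{\bar HA}$ rejections. Each acceptance satisfies
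$$\sqrt{S'}-\sqrt S\ge\frac a{2\sqrt{S'}}=\frac1{2\sqrt H},$$
so there are at most $\lceil2\sqrt{\bar HA}\,\rceil\le3\sqrt{\bar HA}$ acceptances. Each trial uses one projection. $\Box$

The next lemma shows that every cut through a center makes a fixed amount of progress, whatever the dimension.

**Lemma 3.2.** *Let $w$ be a center of $\mathcal K$, and let $\ell$ be a nonzero linear function with $\ell(w)=0$. If $\mathcal K'=\mathcal K\cap\{\ell\le0\}$ has nonempty interior, then $\varphi(\mathcal K')>\varphi(\mathcal K)+\frac1{10}$.*

**Proof.** Let $E=w+M\mathbb B$ be the ellipsoid that defines the center, and let $E'=w'+M'\mathbb B$ be any ellipsoid in $\mathcal K'$. Then $w$ is not an interior point of $E'$. We construct an ellipsoid $E''\subset\mathcal K$ with

$$2\Phi(E'')\le\Phi(E)+\Phi(E')-\ln\tfrac98.\tag{9}$$

This gives $\Phi(E')\ge\varphi(\mathcal K)-0.01+\ln\frac98\ge\varphi(\mathcal K)+0.107$, which proves the lemma.

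Multiplying $M$ and $M'$ on the right by orthogonal matrices does not change the ellipsoids. By the singular value decomposition of $M^{-1}M'$, we may therefore assume that $M'=MN$, where $N=\operatorname{diag}(\nu_i)$ and all $\nu_i>0$. Put $\bar w=(w+w')/2$ and $h=(w'-w)/2$.

*Case 1: some $\nu_i\le1/2$.* Let $M''=(M+M')/2$ and $E''=\bar w+M''\mathbb B$. Then $E''\subset(E+E')/2\subset\mathcal K$. The quadratic part of $\Phi$ is convex in $(w,M)$, and
$$\frac{(\det M'')^2}{|\det M\,\det M'|}=\prod_i\frac{(1+\nu_i)^2}{4\nu_i}\ge\frac98,$$
since all factors are at least $1$ and one is at least $9/8$. This proves (9).

*Case 2: all $\nu_i>1/2$.* Let $E''=\bar w+M''\mathbb B$, where
$$M''(M'')^{\top}=MNM^\top+hh^\top.$$
Take a halfspace $\{\langle u,\cdot\rangle\le0\}$ containing $\mathcal K$, and put $\beta=-\langle u,\bar w\rangle\ge0$. Since it contains $E$ and $E'$,
$$\|M^\top u\|\le\beta+\langle u,h\rangle,\qquad\|NM^\top u\|\le\beta-\langle u,h\rangle.$$
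The Cauchy–Schwarz inequality gives $u^\top MNM^\top u\le\beta^2-\langle u,h\rangle^2$, that is, $\|(M'')^\top u\|\le\beta$. Hence $E''\subset\mathcal K$.

For the quadratic part of $\Phi$, we have
$$\|\bar w\|^2+\|M''\|_F^2=\|\bar w\|^2+\|h\|^2+\langle M,M'\rangle_F\le\tfrac12\big(\|w\|^2+\|M\|_F^2+\|w'\|^2+\|M'\|_F^2\big).$$
For the determinant, let $z=(M')^{-1}h$. Since $w\notin\operatorname{int}E'$, we have $\|z\|\ge1/2$. The rank-one determinant formula gives
$$\frac{(\det M'')^2}{|\det M\,\det M'|}=1+z^\top Nz\ge\frac98.$$
Again (9) follows. $\Box$

We can now estimate the output of a stage.

**Theorem 3.3.** *Suppose $\|Z-X^0\|\le2\Gamma$. Then Procedure 2.3 returns $\widehat X\succeq0$ with $\|\widehat X-X^0\|\le2\Gamma$ and*

$$F(\widehat X)\le F(U)+\frac\mu8\|U-Z\|^2+\mu^2\qquad\forall U\succeq0.\tag{10}$$

*If the problem is smooth, the number of projections in the stage is*

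$$O\Big(p+\sqrt{p\,(L_0+\Lambda L_1)/\mu}\Big).\tag{11}$$

**Proof.** Let $V(y)=\min_tf_y(\widetilde X_t)$, where $t$ has the same range as in Step 3. The function $V$ is concave on $\Delta$. By (6) and $\widetilde X_0=X^0$, its values lie in $[F(X^0)-\Gamma,\ F(X^0)]$.

Let $y^+$ maximize $V$. Convexity of the $f_i$ and the minimax theorem for matrix games give
$$F(\widehat X)\le\max_i\sum_t\alpha_tf_i(\widetilde X_t)=V(y^+)\le F(X^0).$$
By (6), $\|\widehat X-X^0\|\le2\Gamma$. By Lemma 3.1, $\widehat X\succeq0$.

Suppose (10) fails for some $U\succeq0$, and put $d=\|U-Z\|$. Then

$$V(y^+)>F(U)+\tfrac\mu8d^2+\mu^2.\tag{12}$$

In particular $F(U)<F(X^0)$, so $d\le4\Gamma$ by (6). We construct an ellipsoid with a small value of $\Phi$ that survives every cut.

*The ellipsoid.* Set
$$\rho=\sqrt{d^2+2\mu^2},\qquad b=\sqrt{2p},\qquad\theta=B^{-2},\qquad\sigma=\frac{b\mu}\rho,\qquad\tau=\frac{\sigma\theta}{2(m+1)}.$$
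From (3) we have $\Gamma\ge4$, $B\ge80$ and $1\le p\le B^2$. Hence $\mu\le\rho\le5\Gamma$, $b\ge1$ and $b\theta\le1$. These bounds give $B^{-3}\le\tau\le1$.

Let $E^*$ have center
$$w^*=\big(\sigma(U-Z)/\mu,\ \ \sigma y^++\tau\mathbf 1\big),$$
semi-axes $1$ in the $\xi$-directions, and semi-axes $\tau$ in the $\eta$-directions. Since $\|\sigma y^++\tau\mathbf 1\|\le\sigma(1+\theta/2)\le\sqrt2\,\sigma$, we have $\|w^*\|^2\le\sigma^2\rho^2/\mu^2=2p$. The unit semi-axes contribute nothing to $\Phi$. Therefore

$$\Phi(E^*)\le p+(m+1)\ln(1/\tau)\le4p.\tag{13}$$

*The points it represents.* Each $w\in E^*$ has the form
$$\xi=\sigma(U-Z)/\mu+\zeta,\qquad\eta=\sigma(y^++e),$$
where $\|\zeta\|\le1$ and $0\le e_i\le\theta/(m+1)$. In particular $E^*\subset\mathcal K_1$.

Put $\omega=\sum_ie_i\in[0,\theta]$. Then $s(w)=\sigma(1+\omega)$ and
$$\|X(w)-U\|=\frac{\|\mu\zeta/\sigma-\omega(U-Z)\|}{1+\omega}\le\frac\rho b+\theta\rho\le\frac{2\rho}b.$$
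It follows that

$$\frac{\|X(w)-U\|^2}{2A}\le\frac{\rho^2}{pA}=\frac{\mu\rho^2}8\le\frac\mu8d^2+\frac{\mu^2}4.\tag{14}$$

Also, $y(w)=(y^++e)/(1+\omega)$ is a convex combination of $y^+$ and a point of $\Delta$, with weight at most $\theta$ on the latter. By concavity,

$$V(y(w))\ge V(y^+)-\theta\Gamma\ge V(y^+)-\mu^2/4.\tag{15}$$

*It survives every cut.* Let $w\in E^*$, and let $t$ be any completed prediction. By (5) and (7),
$$\begin{aligned}
\ell_t(w)/s(w)&\le f_{y_t}(U)+\delta+\langle g_t,X(w)-U\rangle-\tfrac A2\|g_t\|^2-f_{y(w)}(\widetilde X_t)\\
&\le F(U)+\delta+\frac{\|X(w)-U\|^2}{2A}-V(y(w))\\
&\le F(U)+\tfrac\mu8d^2+\mu^2-V(y^+)<0.
\end{aligned}$$
The last line uses (14), (15) and (12).

Thus every $\ell_t$ is nonzero and every cone contains $E^*$, so the loop makes all $T$ cuts. Lemma 3.2 and $\varphi(\mathcal K_1)\ge0$ give
$$\Phi(E^*)\ge\varphi(\mathcal K_{T+1})>T/10\ge4p.$$
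This contradicts (13) and proves (10).

In the smooth case, $f_y'$ is Lipschitz with constant $L=L_0+\Lambda L_1+\mu$. Since $T\le41p$, Lemma 3.1 bounds the number of projections by
$$205\,p\Big(1+4\sqrt{L/(p\mu)}\Big),$$
which gives (11). $\Box$

We come to the main theorem. Let $X^*$ be the solution of (1) nearest to $X^0$, and put
$$D=\|X^*-X^0\|,\qquad R^2=D^2+2\Lambda^*+1,\qquad r=\log_2(6R^2).$$

**Theorem 3.4.** *Let $c_0,\dots,c_m$ be finite convex functions satisfying Assumption 2.1.*

*(a) Algorithm 2.4 is well defined, the sequence $\{X^j\}$ converges to $X^*$, and for all $j\ge1$,*
$$X^j\succeq0,\qquad v(X^j)\le4^{-j},\qquad|c_0(X^j)-c^*|\le3R^2\,4^{-j}.$$

*(b) Suppose also that the problem is smooth. Put $\bar L=L_0+6R^2L_1$ and $p_j=(m+1)\ln\big(1440(m+1)R^4G^2\,16^j\big)$. The total number of projections used to compute $X^1,\dots,X^j$ is*

$$k_j=O\Big((j+r)\,p_j+r\,2^j\sqrt{p_j\bar L}\Big).\tag{16}$$

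*(c) In the smooth case, let $X[k]$ be the last iterate completed within $k$ projections. For all sufficiently large $k$,*
$$|c_0(X[k])-c^*|+v(X[k])\le C\,\frac{m\log k}{k^2},$$
*where $C=O\big(R^2r^2(1+\bar L)\big)$ depends only on $R$, $L_0$ and $L_1$.*

**Proof.** The constant $\Gamma$ never decreases from one stage to the next, and each base point is $X^0$ or an earlier output. Hence Theorem 3.3 applies to every stage.

Write $e_j=\|X^j-X^*\|$. For a stage with index $j$, inequality (10) with $U=X^*$ reads

$$c_0(\widehat X)-c^*+\Lambda v(\widehat X)+\frac{\mu_j}2\|\widehat X-X^0\|^2\le\mu_j\Big(\frac{D^2}2+\frac{e_{j-1}^2}8+\mu_j\Big).\tag{17}$$

*Boundedness and error estimates.* We show by induction that $X^j$ exists and $e_j\le4R$. This holds for $j=0$. If $e_{j-1}\le4R$, the right side of (17) is at most $\frac52R^2\mu_j$. Then (2) gives
$$(\Lambda-\Lambda^*)\,v(\widehat X)\le\tfrac52R^2\mu_j.$$
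Since $\Lambda^*\le R^2/2$, the test in Algorithm 2.4 succeeds whenever $\Lambda\ge3R^2$. Thus $X^j$ exists and $\Lambda$ stays below $6R^2$.

The accepted point satisfies $v(X^j)\le\mu_j$. By (2) and (17),
$$-\Lambda^*\mu_j\le c_0(X^j)-c^*\le\tfrac52R^2\mu_j.$$
Inserting the lower bound into (17) gives $\|X^j-X^0\|^2\le R^2+e_{j-1}^2/4$. Hence
$$e_j\le D+R+e_{j-1}/2\le4R.$$
This completes the induction and proves the estimates in (a). It also shows that every cluster point of the bounded sequence $\{X^j\}$ solves (1).

*Convergence of the whole sequence.* For large $j$, the parameter $\Lambda$ has a constant value $\bar\Lambda$. Fix $U\succeq0$ and let $j\to\infty$ in (10) along the accepted stages. We obtain
$$c^*\le c_0(U)+\bar\Lambda v(U)\qquad\forall U\succeq0.$$
Apply this with $U=X^j$ in (17). For large $j$,
$$\|X^j-X^0\|^2\le D^2+e_{j-1}^2/4+2\mu_j.$$
Expanding the left side around $X^*$ gives
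$$e_j^2\le\tfrac14e_{j-1}^2+2\langle X^0-X^*,X^j-X^*\rangle+2\mu_j.$$
The inner product has limit superior at most $0$, because all cluster points are solutions and $X^*$ is the projection of $X^0$ onto the solution set. Therefore $\limsup e_j^2\le\frac14\limsup e_j^2<\infty$, and $e_j\to0$. This proves (a).

*The number of projections.* Up to index $j$, there is one accepted stage for each $i\le j$, and there are at most $r$ rejected stages in total. In all of them $p\le p_j$ and $L_0+\Lambda L_1\le\bar L$. By (11), a stage with index $i$ costs $O(p_j+2^i\sqrt{p_j\bar L})$. Summation gives (16).

For large $j$, we have $p_j\le3(m+1)j$ and $(j+r)p_j\le2^j$. Hence
$$k_{j+1}^2=O\big(r^2(1+\bar L)\,mj\,4^j\big).$$
Let $X[k]=X^j$. Then $k<k_{j+1}$, and $j\to\infty$ as $k\to\infty$. If $j\le\log_2k$, the last estimate gives
$$4^{-j}=O\big(r^2(1+\bar L)\,m\log k/k^2\big).$$
If $j>\log_2k$, then $4^{-j}<k^{-2}$. In both cases (c) follows from (a). $\Box$

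When bounds on $D$ and $\Lambda^*$ are available, one stage suffices and the estimate is simpler.

**Corollary 3.5.** *Let the problem be smooth and satisfy Assumption 2.1. Let $\bar D\ge\max\{1,D\}$, $\Lambda\ge\max\{2,2\Lambda^*\}$ and $0<\varepsilon\le1$. Procedure 2.3 with $\mu=\varepsilon/(2\bar D^2)$ and $Z=X^0$ returns an $\varepsilon$-solution after*
$$O\left(p+\bar D\sqrt{\frac{p\,(L_0+\Lambda L_1)}\varepsilon}\right)$$
*projections and $O(p)$ corrections, where $p=O\big(m\log(m\Lambda G\bar D/\varepsilon)\big)$.*

**Proof.** Inequality (10) with $U=X^*$ gives
$$c_0(\widehat X)-c^*+\Lambda v(\widehat X)\le\tfrac58\mu D^2+\mu^2\le\varepsilon.$$
By (2), $c_0(\widehat X)-c^*\ge-\frac\Lambda2v(\widehat X)$. Hence $v(\widehat X)\le2\varepsilon/\Lambda\le\varepsilon$ and $|c_0(\widehat X)-c^*|\le\varepsilon$. The counts follow from (3) and (11). $\Box$

**Remark.** Each projection comes with one evaluation of the combined gradient $f_y'$ and at most three evaluations of the vector $(c_0,\dots,c_m)$. The same bounds therefore hold for these evaluations. If the constraints are affine, then $L_1=0$, and their scaling and the size of the multipliers enter Corollary 3.5 only through the logarithm.

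## 4 Application to the completion problem of low-rank matrices

We illustrate the bound on a noisy version of the completion problem tested in [21]. The observed entries of a matrix $W^{\rm obs}$ are divided into groups $I_1,\dots,I_m$, for instance by data source, and group $i$ has a tolerance $\beta_i>0$. The semidefinite form of nuclear norm minimization is

$$\begin{aligned}
\min\quad&\tfrac12\operatorname{tr}X\\
\text{s.t.}\quad&X=\begin{pmatrix}W_1&W\\W^\top&W_2\end{pmatrix}\succeq0,\qquad
\tfrac12\sum_{(a,b)\in I_i}\big(W_{ab}-W^{\rm obs}_{ab}\big)^2\le\beta_i,\quad i=1,\dots,m.
\end{aligned}$$

Matching the observed entries and adding a large multiple of the identity gives a Slater point. The trace has bounded sublevel sets on the cone, so a solution exists and Assumption 2.1 holds. The problem is smooth with $L_0=0$ and $L_1=1$.

Algorithm 2.4 therefore converges to a solution at the rate $O(m\log k/k^2)$, whether or not that solution is unique or strictly complementary. Here $m$ counts the groups, not the observed entries. This is a theoretical consequence of Theorem 3.4, and no numerical experiments are reported.

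## 5 Conclusions

We have given a prediction-correction method for CNLSDP whose iterates converge whenever a solution with Lagrange multipliers exists. When all gradients are Lipschitz, it reaches accuracy $\varepsilon$ with about $m+\sqrt{m/\varepsilon}$ projections onto the semidefinite cone. Up to logarithms, this extends the range in which the bound $1/\varepsilon$ can be beaten from $m\ll\varepsilon^{-1/2}$ to $m\ll\varepsilon^{-1}$.

The corrections are more expensive than those of [21], and a stage stores $O(p)$ matrices. The method is therefore suited to problems whose matrix order is large compared with $m$. The constants have not been optimized. We have not proved that the factor $\sqrt m$ is necessary, and we do not know whether about $m+1/\sqrt\varepsilon$ projections and gradient evaluations suffice.
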